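# A Direct Convergence Proof for Idempotent Expansions in Continuous-Time Stochastic Control

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Idempotent methods store a value function as a pointwise minimum of simple functions, usually quadratics, and so need no grid in space [13]. In stochastic problems, each dynamic programming step places an expectation in front of this minimum. McEneaney [14] showed, in discrete time, that the min-plus distributive property restores the original form.

Kaise and McEneaney [10] carried the method over to possibly degenerate diffusions, with a compact control set, Lipschitz dynamics, and locally Lipschitz costs of quadratic growth. Their central result [10, Theorem 2.3] is that a time-discretized dynamic program converges, uniformly on compact sets, to the value function, which is the unique viscosity solution of quadratic growth of the Hamilton-Jacobi-Bellman (HJB) equation. Their proof is in the manner of Barles and Souganidis [2]. It uses space and time regularity estimates that are uniform in the step size (and whose proof is omitted), compactness, consistency, a modification of test functions, and the comparison principle.

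There is also a probabilistic route, and it is the closest to ours. One first restricts to piecewise constant controls, keeping the exact dynamics, and then discretizes the dynamics. The first stage is due to Krylov [11, Section 3.2], with rates in [9], [12]. The two stages are combined, for Lipschitz costs, by Picarelli and Reisinger [16] and recently in [4, Section 3.1]. Even when no rate is wanted, this route involves an intermediate value function and separate estimates for the change of control, for the Euler error, and for the dependence on the initial time and state.

Here we prove the convergence theorem, under the assumptions of [10], from one mean-square estimate. We compare the diffusion under one control directly with the Euler chain under another, and we treat the initial time as an on-off control. One application of Gronwall's inequality then covers all of the errors just listed. It yields both inequalities between the values, and also the uniformity of the limit. There is no intermediate value function, no equicontinuity estimate for the scheme, no test function, and no moment of order above two. The ingredients are classical, and the simplification lies in merging them. The classical viscosity characterization of the value function is quoted, as it is in [10], but here it has no part in proving convergence.

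We then give short proofs of the other two theorems of [10], the infinite distributive property and the min-plus expansion of the discrete-time value. No result of [10] is used.

## II. Control Problem and Time Discretization

Controls take values $a=(u,m)$ in $A\doteq U\times\{1,\dots,M\}$, where $U\subset\mathbb R^p$ is nonempty. We use the norm $|a|=|u|+|m|$ on $\mathbb R^{p+1}$. Let $\{B_\cdot,\mathcal F_\cdot\}$ be a $d$-dimensional Brownian motion, with all null sets in $\mathcal F_0$, and let $\mathcal A$ be the set of $A$-valued progressively measurable processes on $[0,T]$. We assume the following, for some $L$ and all $x,y\in\mathbb R^n$, $a,b\in A$.

(A1) The set $U$, and hence $A$, is compact.

(A2) The drift, diffusion coefficient and running cost satisfy

$$\begin{aligned}
&|f(x,a)-f(y,b)|+\|\sigma(x,a)-\sigma(y,b)\|\le L|x-y|+L(1+|x|+|y|)|a-b|,\\
&|l(x,a)-l(y,b)|\le L(1+|x|+|y|)|x-y|+L(1+|x|^2+|y|^2)|a-b|,\\
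&|f(x,a)|+\|\sigma(x,a)\|\le L(1+|x|),\qquad |l(x,a)|\le L(1+|x|^2).
\end{aligned}$$

(A3) The terminal cost satisfies

$$|\Psi(x)-\Psi(y)|\le L(1+|x|+|y|)|x-y|,\qquad |\Psi(x)|\le L(1+|x|^2).$$

We define every trajectory on all of $[0,T]$, switching the dynamics on at the initial time $t$. Let $\chi^t_r\doteq\mathbf 1_{\{r\ge t\}}$. For $\alpha\in\mathcal A$, the state is given by

$$\xi_s=x+\int_0^s\chi^t_r\,\big[f(\xi_r,\alpha_r)\,dr+\sigma(\xi_r,\alpha_r)\,dB_r\big].\tag{1}$$

By the basic theory of Itô equations [11, Section 2.5], (1) has a unique solution, and

$$\mathbf E|\xi_s|^2\le C(1+|x|^2),\qquad \mathbf E|\xi_s-\xi_r|^2\le C(1+|x|^2)|s-r|,\tag{2}$$

with $C$ independent of $t$, $x$ and $\alpha$. The payoff and value are

$$J(t,x,\alpha)\doteq\mathbf E\Big[\int_t^T l(\xi_r,\alpha_r)\,dr+\Psi(\xi_T)\Big],\qquad V(t,x)\doteq\inf_{\alpha\in\mathcal A}J(t,x,\alpha).$$

By (2), $|V(t,x)|\le C(1+|x|^2)$. We refer to such a bound as quadratic growth. The HJB equation is

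$$\begin{aligned}
&\frac{\partial V}{\partial t}+\min_{a\in A}\Big\{\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,a)D_x^2V\big)+f(x,a)\cdot D_xV+l(x,a)\Big\}=0\ \text{ in }(0,T)\times\mathbb R^n,\\
&V(T,\cdot)=\Psi.
\end{aligned}\tag{3}$$

The classical characterization is as follows. *Under (A1)–(A3), $V$ is a viscosity solution of (3)* (see [8], [15, Section 4.3]), *and (3) has at most one continuous viscosity solution of quadratic growth* [7, Theorem 2.1]. Both statements are also taken as known in [10], and neither concerns the discretization.

Let $\Delta=T/N$ and $t_k=k\Delta$. The discrete-time value is defined by $V^N(T,\cdot)=\Psi$ and, for $t_k\le t<t_{k+1}$,

$$\begin{aligned}
V^N(t,x)&\doteq\inf_{a\in A}Q^N(t,x,a),\\
Q^N(t,x,a)&\doteq(t_{k+1}-t)\,l(x,a)+\mathbf E\,V^N\big(t_{k+1},\,x+(t_{k+1}-t)f(x,a)+\sigma(x,a)(B_{t_{k+1}}-B_t)\big).
\end{aligned}\tag{4}$$

If $V^N(t_{k+1},\cdot)$ is continuous with quadratic growth, then $Q^N(t,\cdot,\cdot)$ is continuous by dominated convergence, and has quadratic growth uniformly in $a$. As $A$ is compact, $V^N(t,\cdot)$ inherits both properties. They therefore hold for every $t$. It does not matter here how the constants depend on $N$.

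Let $\tau(s)$ be the largest grid point not exceeding $s$, and let $\mathcal A^N$ be the set of $\beta\in\mathcal A$ with $\beta_s=\beta_{\tau(s)}$ for all $s$. For $\beta\in\mathcal A^N$, the Euler chain started from $(t,x)$ is

$$X_s=x+\int_0^{\tau(s)}\chi^t_r\,\big[f(X_r,\beta_r)\,dr+\sigma(X_r,\beta_r)\,dB_r\big].\tag{5}$$

This is an explicit recursion. It defines an adapted, square-integrable process that is constant on each $[t_k,t_{k+1})$ and has $X_t=x$. Put

$$J^N(t,x,\beta)\doteq\mathbf E\Big[\int_t^T l(X_r,\beta_r)\,dr+\Psi(X_T)\Big].$$

Fix a dense sequence $a_1,a_2,\dots$ in $A$. We start with the usual discrete-time verification argument, cf. [3].

**Proposition 2.1:** Under (A1)–(A3), $V^N(t,x)=\inf_{\beta\in\mathcal A^N}J^N(t,x,\beta)$.

*Proof:* We may take $t<T$. Let $s_0<s_1<\dots<s_q=T$ consist of $s_0=t$ and the later grid points. Since $B_{s_{j+1}}-B_{s_j}$ is independent of $\mathcal F_{s_j}$,

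$$\mathbf E\Big[\int_{s_j}^{s_{j+1}}l(X_r,\beta_r)\,dr+V^N(s_{j+1},X_{s_{j+1}})\Big]=\mathbf E\,Q^N(s_j,X_{s_j},\beta_{s_j}).$$

Summing over $j$,

$$J^N(t,x,\beta)-V^N(t,x)=\sum_{j<q}\mathbf E\big[Q^N(s_j,X_{s_j},\beta_{s_j})-V^N(s_j,X_{s_j})\big].$$

Each bracket is nonnegative by (4). Given $\varepsilon>0$, choose $\beta_{s_j}$ successively as the first $a_i$ that makes its bracket less than $\varepsilon$. This is possible by continuity of $Q^N$ in $a$, and the choice is a Borel function of $X_{s_j}$. The first choice is deterministic, and we use it on all of $[0,s_1)$. This gives $\beta\in\mathcal A^N$ for which the sum is at most $N\varepsilon$. ∎

The next proposition is the one estimate we need. Its weight involves $\xi$ and not $X$, so the weight stays fixed when the grid is refined.

**Proposition 2.2:** Assume (A1)–(A3), and let $R<\infty$. There is $C$ such that for all $N$, $t,t'\in[0,T]$, $|x|,|y|\le R$, $\alpha\in\mathcal A$ and $\beta\in\mathcal A^N$,

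$$|J(t,x,\alpha)-J^N(t',y,\beta)|\le C\delta,$$

where, with $\xi$ the solution of (1) for $(t,x,\alpha)$,

$$\delta^2\doteq\Delta+|t-t'|+|x-y|^2+\mathbf E\int_0^T(1+|\xi_r|)^2|\alpha_r-\beta_r|^2\,dr.\tag{6}$$

*Proof:* Constants will depend only on $L$, $T$, $R$, $A$ and the dimensions. Let $X$ be the chain for $(t',y,\beta)$. Let $e(s)\doteq\mathbf E|\xi_s-X_s|^2$, which is a bounded function of $s$, and let

$$\rho_r\doteq|\xi_r-X_r|+(1+|\xi_r|)\big(|\alpha_r-\beta_r|+|\chi^t_r-\chi^{t'}_r|\big).$$

The two switches differ on an interval of length $|t-t'|$, so by (2),

$$\mathbf E\int_0^s\rho_r^2\,dr\le C\delta^2+C\int_0^s e(r)\,dr.\tag{7}$$

For $\phi=f,\sigma,l$, write $\hat\phi_r\doteq\chi^t_r\phi(\xi_r,\alpha_r)-\chi^{t'}_r\phi(X_r,\beta_r)$. Changing first the switch, then the control, and last the state, we get from (A2)

$$|\hat f_r|+\|\hat\sigma_r\|\le C\rho_r,\qquad|\hat l_r|\le C(1+|\xi_r|+|X_r|)\rho_r.\tag{8}$$

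By (1) and (5),

$$\xi_s-X_s=(\xi_s-\xi_{\tau(s)})+(x-y)+\int_0^{\tau(s)}\big[\hat f_r\,dr+\hat\sigma_r\,dB_r\big].$$

The Cauchy-Schwarz inequality and the Itô isometry, with (2), (7) and (8), now give

$$e(s)\le C\delta^2+C\int_0^se(r)\,dr.$$

By Gronwall's inequality and (7),

$$\sup_{s\le T}e(s)+\mathbf E\int_0^T\rho_r^2\,dr\le C\delta^2.\tag{9}$$

Since $A$ is bounded, $\delta\le C$, and so (2) and (9) also give $\mathbf E(1+|\xi_s|+|X_s|)^2\le C$. Finally, by (8) and (A3),

$$|J(t,x,\alpha)-J^N(t',y,\beta)|\le C\,\mathbf E\Big[\int_0^T(1+|\xi_r|+|X_r|)\rho_r\,dr+(1+|\xi_T|+|X_T|)|\xi_T-X_T|\Big],$$

which by Cauchy-Schwarz and (9) is at most $C\delta$. ∎

We can now prove [10, Theorem 2.3]. The density of step controls, used in the second half, is classical [11, Section 3.2], and we include its proof.

**Theorem 2.3:** Assume (A1)–(A3). Then $V$ is continuous, and $V^N\to V$ uniformly on compact subsets of $[0,T]\times\mathbb R^n$. Consequently, the limit of $V^N$ is the unique viscosity solution of (3) of quadratic growth.

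*Proof:* Fix $(t,x)$. We claim that

$$V^N(t',y)\to V(t,x)\quad\text{as }N\to\infty\text{ and }(t',y)\to(t,x)\text{ jointly}.\tag{10}$$

Take $\alpha=\beta$ in Proposition 2.2, and minimize over $\beta\in\mathcal A^N\subset\mathcal A$. By Proposition 2.1,

$$V^N(t',y)\ge V(t,x)-C\big(\Delta+|t-t'|+|x-y|^2\big)^{1/2},\tag{11}$$

so $\liminf V^N(t',y)\ge V(t,x)$.

For the reverse, fix $\alpha\in\mathcal A$, and set $\alpha_r=a_1$ for $r<0$. Let $\bar\alpha^N_s$ be the average of $\alpha$ over $[\tau(s)-\Delta,\tau(s)]$, which is $\mathcal F_{\tau(s)}$-measurable. Let $\beta^N_s$ be the first $a_i$ with

$$|a_i-\bar\alpha^N_s|<\operatorname{dist}(\bar\alpha^N_s,A)+\Delta.$$

Then $\beta^N\in\mathcal A^N$, and since $\alpha_s\in A$,

$$|\beta^N_s-\alpha_s|\le\Delta+2|\bar\alpha^N_s-\alpha_s|\le\Delta+\frac2\Delta\int_{s-2\Delta}^s|\alpha_r-\alpha_s|\,dr.$$

On every sample path, the right side tends to zero for almost every $s$, by Lebesgue's differentiation theorem. By dominated convergence, the last term of (6), with $\beta=\beta^N$, tends to zero. The two propositions then give

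$$\limsup V^N(t',y)\le\lim J^N(t',y,\beta^N)=J(t,x,\alpha).$$

Minimizing over $\alpha$ proves (10).

By (10), given $\varepsilon>0$, there is a neighborhood $O$ of $(t,x)$ in $[0,T]\times\mathbb R^n$ on which $|V^N-V(t,x)|\le\varepsilon$ for all large $N$. Since (10) includes pointwise convergence, $|V-V(t,x)|\le\varepsilon$ on $O$ as well. Thus $V$ is continuous, and $|V^N-V|\le2\varepsilon$ on $O$ for all large $N$. Finitely many such neighborhoods cover any compact set, which proves the uniform convergence. The last assertion follows from the characterization of $V$ stated after (3). ∎

## III. Infinite Min-Plus Distributivity

With $a\oplus b=\min\{a,b\}$ and $a\otimes b=a+b$, distributivity turns a sum of minima into a minimum, over selections, of sums. We need the version in which the sum is an integral. Integrals below may be infinite, and are taken to be $+\infty$ when the positive part of the integrand is not integrable.

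The following statement contains [10, Theorem 3.1]. That theorem further assumes a finite measure on a separable Banach space, a lower bound on the tails, and equicontinuity in $w$ on balls. Its proof covers $W$ by small balls, as does that of the variant in [1, Theorem 4]. We use running minima instead. This device is standard in the theory of interchange of infimum and integral, cf. [5], [6].

**Theorem 3.1:** Let $(W,\mathcal B,\nu)$ be a measure space, $Z$ a separable metric space, and $h:W\times Z\to\mathbb R$ jointly measurable. Suppose that $Z$ is countable or that each $h(w,\cdot)$ is continuous. Suppose also that $\int_Wh(w,\bar z)\,d\nu(w)<\infty$ for some $\bar z\in Z$. Then

$$\int_W\inf_{z\in Z}h(w,z)\,d\nu(w)=\inf_\zeta\int_Wh(w,\zeta(w))\,d\nu(w),$$

where $\zeta$ ranges over the measurable maps from $W$ to $Z$. Maps with finite range suffice.

*Proof:* Let $z_1=\bar z,z_2,\dots$ list $Z$ if it is countable, and be dense in $Z$ otherwise. Then $h_j(w)\doteq\min_{i\le j}h(w,z_i)$ decreases to $\inf_zh(w,z)$, which is therefore measurable. Also $h_j(w)=h(w,\zeta_j(w))$, where $\zeta_j(w)$ is the first minimizer among $z_1,\dots,z_j$. The map $\zeta_j$ is measurable and has finite range. Since $h_1^+$ is integrable, monotone convergence applied to $h_1^+-h_j$ gives

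$$\int_Wh(w,\zeta_j(w))\,d\nu(w)\ \downarrow\ \int_W\inf_{z\in Z}h(w,z)\,d\nu(w).$$

No $\zeta$ gives less than this limit, because $h(w,\zeta(w))\ge\inf_zh(w,z)$ for every $w$. ∎

## IV. The Distributed Dynamic Program

Suppose now that $\Psi(x)=\inf_{z\in Z_N}g_N(x,z)$, where $Z_N$ is a nonempty bounded subset of a separable Banach space $\mathcal X_N$. Let $P_\Delta$ be the law of $B_\Delta$. As in [10], define backward in $k$

$$Z_k\doteq A\times\{\zeta:\mathbb R^d\to Z_{k+1}\mid\zeta\text{ Borel}\},$$

$$g_k(x,(a,\zeta))\doteq\Delta\,l(x,a)+\int_{\mathbb R^d}g_{k+1}\big(x+\Delta f(x,a)+\sigma(x,a)w,\ \zeta(w)\big)\,dP_\Delta(w).\tag{12}$$

Maps that agree almost everywhere are identified. Inductively, $Z_k$ is a bounded subset of the separable Banach space

$$\mathcal X_k\doteq\mathbb R^{p+1}\times L^1\big((1+|w|^2)P_\Delta(dw);\mathcal X_{k+1}\big),$$

from which it takes its metric.

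In [10, Theorem 4.3], the terminal family satisfies a growth bound and weighted Lipschitz bounds in both $x$ and $z$, and such bounds are carried through the recursion. Those hypotheses imply the ones below, as well as (A3). It is enough to carry continuity and growth.

**Theorem 4.1:** Assume (A1) and (A2), and let $Z_N$ and $\Psi$ be as above. Suppose $g_N$ is jointly continuous, with quadratic growth in $x$ uniformly in $z$. Then every $g_k$ is well defined and has these two properties, and

$$V^N(t_k,x)=\inf_{z\in Z_k}g_k(x,z),\qquad k=0,\dots,N,\quad x\in\mathbb R^n.\tag{13}$$

*Proof:* The assertions hold at $N$. Suppose they hold at $k+1$. The integrand in (12) is Borel in $w$, and is bounded in absolute value by $C(1+|x|^2)(1+|w|^2)$. Hence $g_k$ is well defined and has the stated growth. If $(x_j,a'_j,\zeta_j)\to(x,a,\zeta)$, then every subsequence has a further subsequence along which $\zeta_j\to\zeta$ almost everywhere. Dominated convergence thus shows that $g_k$ is continuous.

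By (13) at $k+1$, $V^N(t_{k+1},\cdot)$ is upper semicontinuous with quadratic growth, so (4) is meaningful. For fixed $(x,a)$, Theorem 3.1 with $h(w,z)=g_{k+1}(x+\Delta f(x,a)+\sigma(x,a)w,z)$ yields

$$Q^N(t_k,x,a)=\inf_\zeta g_k(x,(a,\zeta)).$$

Taking the infimum over $a$ gives (13) at $k$. ∎

## V. Quadratic Expansions

Assume the hypotheses of Theorems 2.3 and 4.1, with the terminal family fixed as $N$ varies. Suppose further that $f$ and $\sigma$ are affine in $x$, and that $l$ and $g_N$ are quadratic in $x$, meaning polynomials of degree at most two. This covers the example in [10, Section V].

If each $g_{k+1}(\cdot,z)$ is quadratic, then so is the integrand in (12), for each $w$. Its coefficients are fixed linear combinations of its values at finitely many points $x$, so they are integrable. By induction, every $g_k(\cdot,z)$ is quadratic.

Let $K\subset\mathbb R^n$ be compact and $\varepsilon>0$. By Theorem 2.3, $|V^N-V|\le\varepsilon$ on $[0,T]\times K$ for all large $N$. By (13), the open sets $\{x\mid g_k(x,z)<V^N(t_k,x)+\varepsilon\}$, $z\in Z_k$, cover $K$. For such $N$, there are therefore finite sets $S_k\subset Z_k$ with

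$$\Big|V(t_k,x)-\min_{z\in S_k}g_k(x,z)\Big|\le2\varepsilon,\qquad x\in K,\quad k=0,\dots,N.$$

The argument does not bound the size of $S_k$. As for the time discretization, (11) gives $V\le V^N+C\Delta^{1/2}$ on compact sets, but we obtain no rate in the other direction. Such rates are derived, under different hypotheses and by longer arguments, in [9], [12], [16].
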